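# Sequential Best Responses Can Fail on Three M/M/1 Links: A Convergence Dichotomy for Distributed RAN Slicing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed radio access network (RAN) slicing is often based on round-robin best responses. This procedure converges when congestion costs are affine. Whether it converges for queueing delays is a question that goes back to Orda, Rom and Shimkin (1993). We show that it need not, even on three parallel M/M/1 links whose users differ only in their loads. For a nonempty open set of instances with many users, almost every trajectory starting near the unique Nash equilibrium (NE) fails to converge. More generally, we classify all families of twice continuously differentiable, increasing, convex congestion curves that are closed under capacity shifts. Without prices, convergence is guaranteed exactly for affine families and for exponential families with a common asymptote. With leasing prices, only affine families remain. Two links never suffice for a failure. Finally, we give explicit M/M/1 instances whose NE is linearly unstable for a fraction of the orders of play that tends to one. We also show that 40 users suffice for linear instability when the number of links is large.**

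## I. Introduction

RAN slicing lets several mobile virtual network operators (MVNOs) share the remote radio heads (RRHs) of one infrastructure owner. Each MVNO decides how to spread its traffic over the RRHs, and each decision changes the congestion seen by all the others. Since MVNOs compete and keep their parameters to themselves, it is natural to let them take turns, each one optimizing its own slice against the current loads.

D'Oro, Restuccia, Melodia and Palazzo [1] modeled this setting as an atomic splittable congestion game on parallel links. They showed that sequential best-response dynamics (BRD) converges to the unique NE. Their model treats each RRH as an M/M/1 queue in order to estimate its capacity, but it charges the MVNOs a congestion cost that is linear in the load. The convergence proof uses a potential function that depends on this linearity.

**Challenges.** If MVNOs pay the queueing delay itself, and prices are zero, the slicing game becomes the routing game of Orda, Rom and Shimkin [2]. Its NE is still unique. Convergence of BRD, however, was proved in [2] only for two users on two links. Later work covered two users on any number of links, and linear costs [3]–[5]. Brun, Prabhu and Seregina [5] conjectured that a spectral condition implying convergence holds for any number of users and links, under convexity assumptions on the delays. The same dynamics is also a standard load balancing scheme for M/M/1 servers [6]. To our knowledge, its convergence for more than two users has remained open.

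**Contributions.** We settle this question in the negative, and we determine which congestion models are safe.

1) For three M/M/1 RRHs, zero prices and sufficiently many MVNOs, there is an open set of instances on which BRD fails to converge from almost every start near the NE. In particular, the spectral condition of [5] can fail for M/M/1 delays. With two RRHs, BRD always converges.

2) Consider any family of $C^2$, increasing, convex congestion curves that is closed under capacity shifts. Without prices, BRD always converges if and only if the family is affine, or exponential with a common asymptote. With prices, it always converges if and only if the family is affine. Within this class, the affine assumption of [1] is therefore necessary.

3) We give explicit three-RRH M/M/1 instances whose NE is linearly unstable for almost all orders of play as the number of MVNOs grows. With many RRHs, 40 MVNOs suffice for linear instability.

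**Paper Organization.** Sections II and III describe the scenario and the game. Section IV states the dichotomy. Section V develops the construction behind it, and Section VI gives the explicit instances. Sections VII and VIII discuss related work and conclude. Proofs are in the Appendix.

## II. Network Scenario and Problem Overview

We consider one RAN cluster whose RRHs are available to every MVNO. The owner publishes the prices and the current total load of each RRH. The MVNOs update their slices one at a time, in a fixed cyclic order. Their information is exact and up to date, and their responses are exact.

Our counterexamples rest on the following mechanism. A small imbalance between two fast RRHs is passed from one MVNO to the next, and travels around the order of play like a wave. The more MVNOs there are, the less the wave is damped in each period. One large MVNO also uses a third, slow RRH. As the wave passes, this MVNO moves some traffic to or from the slow RRH, and all the others feel the change at once. If the congestion curves are nonlinear, MVNOs of different sizes generally react differently to this change. Their reactions can reinforce the wave, with a gain that does not shrink as MVNOs are added.

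## III. RAN Slicing Problem Formulation

### A. Congestion Models

**Definition 1.** A *congestion curve* is a $C^2$ function $c:(-\infty,N)\to\mathbb R$, with $N\le\infty$, such that $c'>0$, $c''\ge0$, and $c(X)\to\infty$ as $X\uparrow N$. A *congestion model* is a nonempty set $\mathcal C$ of curves such that $c\in\mathcal C$ implies $c(\cdot-\Delta)\in\mathcal C$ for every real $\Delta$.

The model is *affine* if every curve has the form $\alpha X+\beta$. It is *exponential* if there is one constant $\underline c$ such that every curve has the form $\underline c+e^{\alpha X+\beta}$. In both cases $\alpha>0$ and $\beta$ may depend on the curve.

A shift by $\Delta$ adds $\Delta$ units of capacity. The definition thus describes costs that depend on the spare capacity of an RRH. The main example is the *M/M/1 model*, $c(X)=1/(N-X)$.

### B. The Slicing Game

An *instance* over $\mathcal C$ has $R$ RRHs and $M$ MVNOs. RRH $r$ has a curve $c_r\in\mathcal C$, with $N_r>0$, and a price $p_r\ge0$. MVNO $m$ has a load $d_m>0$ and a price weight $\nu_m\ge0$. We assume $\sum_m d_m<\sum_r N_r$.

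A *policy* $\xi$ consists of numbers $\xi_{m,r}\ge0$ with $\sum_r\xi_{m,r}=d_m$. It is *feasible* if $X_r=\sum_m\xi_{m,r}<N_r$ for all $r$. MVNO $m$ pays

$$\sum_r \xi_{m,r}\,\big(c_r(X_r)+\nu_mp_r\big).\tag{1}$$

The game of [1] is the case of linear $c_r$.

The cost (1) is strictly convex in $\xi_m$, and it diverges if the MVNO fills an RRH. At every feasible policy, each MVNO therefore has a unique best response. This response keeps the policy feasible and is continuous in the data. It is characterized by the existence of a multiplier $\lambda_m$ such that

$$c_r(X_r)+\xi_{m,r}c_r'(X_r)+\nu_mp_r\ \ge\ \lambda_m,\quad\text{with equality if }\xi_{m,r}>0.\tag{2}$$

An NE is a feasible policy satisfying (2) for all $m$. There is at most one NE [2]; Appendix A recalls the argument.

**Algorithm 1** Sequential BRD

```
Input: a feasible policy and a fixed order of the MVNOs
repeat                                   (one pass is a "round")
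    for each MVNO m, in the fixed order
        replace ξ_m by the best response to the other MVNOs
```

Table I
SUMMARY OF NOTATION

| Variable | Description |
|---|---|
| $c_r,\ N_r,\ X_r$ | Curve, capacity and total load of RRH $r$ |
| $d_m,\ \lambda_m$ | Load and multiplier of MVNO $m$ |
| $f_m$ | Deviation of $\xi_{m,1}$ from its reference value |
| $\mu_m,\ \epsilon_m$ | Coefficients of the linearized response |
| $J_1,\ J_0$ | Linearized round with RRH 3 in use and out of use |
| $H$ | Piecewise linear round that switches between $J_1$ and $J_0$ |

## IV. Convergence Analysis

We distinguish two ways in which Algorithm 1 can misbehave.

**Definition 2.** An NE is *linearly unstable* if the map given by one round, restricted to policies with the same supports as the NE, is $C^1$ near the NE and its Jacobian there has an eigenvalue of modulus greater than one. An instance is *oscillating* if it has an NE and Algorithm 1 fails to converge from Lebesgue-almost every feasible policy in some neighborhood of that NE.

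Linear instability alone does not imply oscillation. Best responses are not injective, so trajectories that are driven away could later be mapped onto the stable manifold of the NE.

We address three questions:

1) When is Algorithm 1 guaranteed to converge?
2) What happens for all the other congestion models?
3) Does instability require a special order of play, or a huge number of MVNOs?

They are answered in Sections IV-A, IV-B and VI, respectively.

### A. Convergent Cases

**Proposition 3.** *Algorithm 1 converges to the NE from every feasible policy in each of the following cases:*

*(i) the model is affine;*

*(ii) the model is exponential and all prices are zero;*

*(iii) $R=2$.*

The proof is in Appendix A. Case (i) is the argument of [1], and case (iii) applies a known construction for aggregative games [7], [8]. We include them to make the dichotomy self-contained.

### B. The Dichotomy

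**Theorem 4** (Convergence Dichotomy)**.** *Let $\mathcal C$ be a congestion model.*

*(a) Algorithm 1 converges on every instance over $\mathcal C$ with zero prices, from every feasible policy, if and only if $\mathcal C$ is affine or exponential.*

*(b) It does so on every instance over $\mathcal C$ with arbitrary prices if and only if $\mathcal C$ is affine.*

*(c) Every failure in (a) or (b) occurs robustly with $R=3$. That is, there are a number $M$, an order of play, three curves in $\mathcal C$, prices (zero in case (a)) and weights with the following property. For a nonempty open set of loads and shifts of the three curves, the instance is oscillating and its NE is linearly unstable.*

Appendix D gives the proof, based on the tools of Section V. Affine and exponential curves have no finite capacity, so we obtain the following.

**Corollary 5.** *Every congestion model that contains a curve with $N<\infty$ has oscillating instances with three RRHs and zero prices. This includes the M/M/1 model. No instance with two RRHs is oscillating.*

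*Remark* 1. In an M/M/1 queue, the probability that the delay exceeds a deadline $\alpha$ is $e^{-\alpha(N-X)}$. If this expression, extended to all $X$, is used as the congestion curve and prices are zero, Algorithm 1 always converges. For the mean delay of the same queues, it may not.

## V. Dynamics Near the Equilibrium

### A. A Family of Three-RRH Instances

All prices are zero in this section. The MVNOs are numbered $0,1,\dots,L$ and play in that order. We call MVNO 0 *large* and the others *small*.

An *operating point* is a curve together with a point of its domain. Choose two operating points, indexed by $r=1,2$, with values $\bar c_r$, slopes $a_r$ and second derivatives $\bar c_r''$. Choose multipliers $\lambda_0,\dots,\lambda_L>\max(\bar c_1,\bar c_2)$, a curve $c_3$, and $\delta\ge0$ such that

$$c_3(\delta)+\delta c_3'(\delta)=\lambda_0,\qquad c_3(\delta)>\lambda_m\quad(m\ge1).\tag{3}$$

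Define

$$\xi^*_{m,r}=\frac{\lambda_m-\bar c_r}{a_r}\quad(r=1,2),\qquad \xi^*_{0,3}=\delta,\qquad \xi^*_{m,3}=0\quad(m\ge1).\tag{4}$$

Set $d_m=\sum_r\xi^*_{m,r}$. Shift the first two curves so that their operating points lie at $X_r^*=\sum_m\xi^*_{m,r}$. By (2), $\xi^*$ is the NE of the resulting instance. Because of the shifts, we can add MVNOs without changing $\bar c_r$, $a_r$ or $\bar c_r''$.

### B. The Linearized Round

For $r=1,2$, let

$$\theta_{m,r}=1+(\lambda_m-\bar c_r)\,\bar c_r''/a_r^2\ \ge1.\tag{5}$$

The differential of the left side of (2) at $\xi^*$ is $a_r(\mathrm d\xi_{m,r}+\theta_{m,r}\,\mathrm dX_r)$. Total load is conserved, so we write $\mathrm dX=(v,-v-w,w)$.

A small MVNO has deviation $(f_m,-f_m,0)$. Equating its two marginal costs gives $f_m=-\mu_m(v+b_mw)$, where

$$\mu_m=\frac{a_1\theta_{m,1}+a_2\theta_{m,2}}{a_1+a_2}\ge1,\qquad b_m=\frac{a_2\theta_{m,2}}{a_1\theta_{m,1}+a_2\theta_{m,2}}.\tag{6}$$

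For the large MVNO, define $\mu_0$ by the same formula, and put

$$A_r=a_r(1+\theta_{0,r})\ \ (r=1,2),\qquad A_3=2c_3'(\delta)+\delta c_3''(\delta),\qquad b_0=\frac{A_2}{A_1+A_2}.$$

Let $y=\sum_{m\ge1}f_m$. The three marginal costs of the large MVNO change by $A_1v-a_1y$, $\ a_2y-A_2(v+w)$ and $A_3w$. Equating the first two gives $v+b_0w=u$, where $u=y/(1+\mu_0)$. If RRH 3 is in use, equating the third as well gives

$$w=\kappa u,\qquad \kappa=\frac{a_1a_2\,(\theta_{0,1}-\theta_{0,2})}{(a_1+a_2)(A_3+A_1b_0)}.\tag{7}$$

All our instances have $\kappa\ne0$. Put $w=\kappa W$ and $\epsilon_m=\kappa(b_m-b_0)$. Let $U_m^k$ be the value of $v+b_0w$ after MVNO $m$ moves in round $k$. Small MVNOs do not change $w$, so the linearized round is

$$\begin{aligned}
U_0^k&=u^k=\frac1{1+\mu_0}\sum_{m=1}^L f_m^{k-1},\\
U_m^k&=U_{m-1}^k+f_m^k-f_m^{k-1},\qquad f_m^k=-\mu_m\big(U_m^k+\epsilon_mW^k\big).
\end{aligned}\tag{8}$$

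Solving these equations in the order $m=1,\dots,L$ gives

$$f^k=J_0f^{k-1}+g\,W^k,\qquad u^k=\ell^{T}f^{k-1}$$

for a matrix $J_0$ and vectors $g,\ell$. There are three regimes:

- If RRH 3 is in use, then $W=u$ and the round is $J_1=J_0+g\ell^T$. For $\delta>0$, the nonzero eigenvalues of the Jacobian in Definition 2 are those of $J_1$, because the old allocation of MVNO 0 does not affect the round.
- If RRH 3 is out of use, then $W=0$ and the round is $J_0$.
- If $\delta=0$, the constraint $w\ge0$ gives $W=u$ when $\kappa u\ge0$, and $W=0$ otherwise. We denote this continuous, piecewise linear round by $H$.

For complex $z\neq0$, define

$$q_m=1+\mu_m(1-z^{-1}),\qquad \Pi_m=q_1\cdots q_m,\qquad \Pi_0=1,\qquad h=(1+\mu_0)(z-1).$$

**Proposition 6.** *(i) $J_0$ has spectral radius less than one. For $|z|\ge1$, $z\ne1$, the function $G(z)=\ell^T(zI-J_0)^{-1}g$ satisfies*

$$G(z)=-\frac{\sum_{m=1}^L\epsilon_m(\Pi_m-\Pi_{m-1})}{\Pi_L(1+h)-1}.\tag{9}$$

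*(ii) Every solution with $|z|>1$ of*

$$\Pi_L(1+h)=1-\sum_{m=1}^L\epsilon_m(\Pi_m-\Pi_{m-1})\tag{10}$$

*is an eigenvalue of $J_1$.*

*(iii) If all $|\epsilon_m|<1$, then $J_0$, $J_1$ and $J_1-I$ are invertible.*

See Appendix B for the proof.

### C. Two Classes of Small MVNOs

Suppose that $n_A$ identical MVNOs of class A play before $n_B$ identical MVNOs of class B. Put $\gamma=\epsilon_A-\epsilon_B$, $Q_A=q_A^{n_A}$ and $Q_B=q_B^{n_B}$. The sum in (10) telescopes to $\gamma(Q_A-1)+\epsilon_B(Q_AQ_B-1)$, and (10) becomes

$$Q_AQ_B\,(1+\epsilon_B+h)=1+\epsilon_B+\gamma\,(1-Q_A).\tag{11}$$

**Proposition 7.** *Consider a sequence of two-class systems with $n_A=n_B=n\to\infty$ such that*

$$\mu_0,\mu_A,\mu_B\to1,\qquad\epsilon_B\to0,\qquad n\gamma\to10.$$

*For all sufficiently late members of the sequence:*

*(i) $J_1$ has an eigenvalue of modulus greater than one;*

*(ii) there is an integer $K$ such that $|H^K(f)|\le|f|/4$ for all $f$.*

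The proof is in Appendix C. Both parts are needed for Theorem 4. When $\delta$ is small and positive, part (i) pushes trajectories away from the NE. Part (ii) confines them to a region in which they cannot be collapsed onto its stable manifold.

## VI. Explicit M/M/1 Instances

Let $\mathcal G_n$ have zero prices and three M/M/1 RRHs with capacities

$$N_1=64n+128,\qquad N_2=12n+32,\qquad N_3=2.$$

Its $2n+1$ MVNOs and their equilibrium slices are as follows.

| Class | Number | Load | Slice at the NE | $\lambda_m$ |
|---|---|---|---|---|
| large | 1 | 149 | $(120,28,1)$ | $2$ |
| A | $n$ | 48 | $(40,8,0)$ | $3/4$ |
| B | $n$ | 28 | $(24,4,0)$ | $1/2$ |

The spare capacities are $s=(8,4,1)$, and the marginal costs are $(s_r+\xi_{m,r})/s_r^2$. Condition (2) can thus be checked directly.

**Theorem 8** (Instability with M/M/1 Delays)**.**

*(i) For every $n\ge10^5$, the NE of $\mathcal G_n$ is linearly unstable when the MVNOs play in decreasing order of load.*

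*(ii) The fraction of the $(2n+1)!$ orders of play for which the NE of $\mathcal G_n$ is linearly unstable tends to one as $n\to\infty$.*

*(iii) There is an M/M/1 instance with zero prices, 40 MVNOs and a large number of RRHs whose NE is linearly unstable when the MVNOs play in decreasing order of load.*

Appendix E contains the proof. For these instances we claim linear instability only. The oscillating instances are those of Theorem 4.

## VII. Related Work

Orda, Rom and Shimkin [2] proved that the NE on parallel links is unique, and that alternating best responses converge for two users on two links. Altman, Başar, Jiménez and Shimkin [3] analyzed update rules on two links with linear costs. Mertzios [4] treated two users on any number of links. Brun, Prabhu and Seregina [5] showed that BRD converges if the joint spectral radius of the best-response Jacobians is less than one. They verified this condition for two users and for linear latencies, and conjectured it for any number of users and links. Grosu and Chronopoulos [6] proposed Algorithm 1 for M/M/1 servers and observed its convergence experimentally. Corollary 5 shows that no general convergence theorem holds for M/M/1 delays.

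Recent work studies uniqueness on polymatroids [9], monotonicity and Frank–Wolfe dynamics [10], and best-response dynamics in continuous time [11]. The dynamics considered here is the discrete one, in which each user moves all the way to its best response.

Harks and Klimm [12] showed that affine and exponential costs are the ones that guarantee pure equilibria in unsplittable weighted congestion games. Theorem 4 has a similar form, but concerns convergence in splittable games. The exponential families also differ: theirs share the rate, whereas ours share the asymptote.

Several tools come from earlier work. Proposition 3 uses best-response potentials [13]. Transforming marginal costs on parallel links by an increasing function is a known device; see, e.g., [11], [14]. The slow decay of cyclic updates under a common aggregate is familiar from coordinate descent [15]. Proposition 7(ii) uses a frequency-domain inequality in the style of [16], with a multiplier that exploits the constant sign of a rectified signal, as in [17]. The passage from an unstable eigenvalue to a null set of convergent starts follows the argument used for gradient descent in [18].

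## VIII. Conclusions

Round-robin best responses need not reach the unique NE on three parallel M/M/1 links. Among the congestion models of Definition 1, convergence is guaranteed only for affine curves and, in the absence of prices, for exponential curves with a common asymptote.

Our oscillating instances have many MVNOs, and their trajectories stay close to the NE. We do not know how large a persistent oscillation can be, or the smallest number of MVNOs that allows one. Nonlinear polynomial costs lie outside Definition 1 and are not classified here.

## Appendix

### A. Proof of Proposition 3

*Proof:* We first recall why the NE is unique. Suppose that $\xi\ne\xi'$ both satisfy (2). There are an MVNO $m$ and RRHs $r,s$ with

$$\xi_{m,r}>\xi'_{m,r},\quad X_r\ge X_r',\qquad \xi_{m,s}<\xi'_{m,s},\quad X_s\le X_s'.$$

Indeed, if $X=X'$, take any $m$ with $\xi_m\ne\xi_m'$. Otherwise, take an $m$ that puts more load on $\{r:X_r>X'_r\}$ under $\xi$ than under $\xi'$. Then (2) gives $\lambda_m>\lambda_m'$ at $r$ and $\lambda_m<\lambda'_m$ at $s$, a contradiction.

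Next, suppose that $P$ is continuous on the compact set of all policies. Suppose also that each MVNO's response is continuous and is the unique minimizer of $P$ in that MVNO's variables. Then $P$ is nonincreasing along Algorithm 1. By continuity, a round started at a limit point of the end-of-round policies leaves $P$ unchanged, so no MVNO moves in it. If every such limit point is feasible, each is the NE, and the algorithm converges. It remains to find $P$.

(i) For $c_r=\alpha_rX+\beta_r$, take

$$P=\sum_r\Big[\frac{\alpha_r}2\Big(X_r^2+\sum_m\xi_{m,r}^2\Big)+\sum_m(\beta_r+\nu_mp_r)\,\xi_{m,r}\Big].$$

This function is strictly convex, and its partial derivatives are the marginal costs in (2).

(ii) For $c_r=\underline c+e^{\alpha_rX+\beta_r}$, take

$$P=\sum_r\Big[\frac{\alpha_r}2X_r^2+\beta_rX_r+\sum_m\int_0^{\xi_{m,r}}\ln(1+\alpha_rt)\,dt\Big].$$

This function is strictly convex, and the marginal cost in (2) equals $\underline c+\exp(\partial P/\partial\xi_{m,r})$. Hence (2) is also the optimality condition for minimizing $P$ over $\xi_m$.

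(iii) Write $x_m=\xi_{m,1}$, and let $Y$ be the load of the other MVNOs on RRH 1. The best response $x_m=\rho_m(Y)$ is defined on the interval of values $Y$ for which the others fill neither RRH. It is continuous. It is also nonincreasing, since the derivative of (1) in $x_m$ increases with $Y$. Extend $\rho_m$ to $\mathbb R$ by its limits at the ends of the interval. With $D=\sum_md_m$, let

$$P=\sum_{m<l}x_mx_l+\sum_m\ \max_{-1\le Y\le D+1}\Big\{\int_0^Y\rho_m(t)\,dt-x_mY\Big\}.$$

At the actual value of $Y$, the terms involving $x_m$ sum to at least $\int_0^Y\rho_m$. By concavity of the expression in braces, equality holds exactly when $x_m=\rho_m(Y)$. Every limit point is therefore fixed by all the extended responses.

A limit point satisfies $X_r\le N_r$ for both $r$. Suppose, say, that $X_1=N_1$. Then $X_2<N_2$, and some $x_m$ is positive. For that MVNO the others fill neither RRH, so $x_m$ is a true best response and yields a feasible policy. This is a contradiction. ■

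### B. Proof of Proposition 6

*Proof:* (i) Consider a solution of (8) in which every quantity is a constant times $z^k$, and denote the constants by the same letters. Then $U_m=U_{m-1}+(1-z^{-1})f_m$, so

$$q_mU_m=U_{m-1}-(q_m-1)\,\epsilon_mW.$$

Multiplying by $\Pi_{m-1}$ and summing gives

$$\Pi_LU_L=u-W\sum_m\epsilon_m(\Pi_m-\Pi_{m-1}).$$

Since $\sum_mf_m=z(1+\mu_0)u$, we also have $U_L=u+(1-z^{-1})\sum_mf_m=(1+h)u$. Therefore

$$\big(\Pi_L(1+h)-1\big)\,u=-W\sum_m\epsilon_m(\Pi_m-\Pi_{m-1}).\tag{12}$$

Let $|z|\ge1$ and $z\ne1$. Then $\operatorname{Re}(1-z^{-1})>0$, so $|q_m|>1$ and $|1+h|=|zq_0|>1$. If $W=0$, then (12) forces $u=0$. Hence all $U_m$ and $f_m$ vanish, and $z$ is not an eigenvalue of $J_0$.

If $z=1$, all $U_m$ equal $u$, and

$$(1+\mu_0)\,u=-\sum_m\mu_m(u+\epsilon_mW).\tag{13}$$

For $W=0$, this again forces $u=0$ and $f=0$. Thus $J_0$ has spectral radius less than one, and (12) gives (9).

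(ii) Equation (10) says that $G(z)=1$. Then $(zI-J_0)^{-1}g$ is an eigenvector of $J_1$ with eigenvalue $z$.

(iii) With $W=u$ and $|\epsilon_m|<1$, equation (13) forces $u=0$ and $f=0$. So $J_1-I$ is invertible.

Now suppose that $f^k=0$ in (8), with $W^k\in\{0,u^k\}$. Summing the increments of $U$ gives $U_L^k=-\mu_0u^k$, while the last response gives $U_L^k=-\epsilon_LW^k$. Since $|\epsilon_L|<1\le\mu_0$, we get $u^k=W^k=0$. All $U_m^k$ then vanish, and so $f^{k-1}=0$. ■

### C. Proof of Proposition 7

*Proof:* Put $z=e^{\zeta/n}$. For each class, uniformly on bounded sets of $\zeta$,

$$\ln Q=n\ln q=\mu\zeta-\frac{\mu(1+\mu)\zeta^2}{2n}+O(n^{-2}).\tag{14}$$

(i) The difference of the two sides of (11) converges locally uniformly to $e^{2\zeta}-1$. By Hurwitz's theorem, (11) has roots $\zeta_n\to\mathrm i\pi$. At these roots, $Q_A\to-1$ and $nh\to2\pi\mathrm i$. Divide (11) by $1+\epsilon_B$ and take logarithms of moduli. Using (14) and $n\gamma\to10$, we obtain

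$$(\mu_A+\mu_B)\operatorname{Re}\zeta_n+\frac{2\pi^2}{n}=\frac{20}{n}+o(1/n).$$

Since $\pi^2<10$, eventually $\operatorname{Re}\zeta_n>0$. Proposition 6(ii) now applies.

(ii) We first show that eventually

$$1-\operatorname{Re}G(e^{\mathrm i\omega})-\tfrac12\cos(n\omega)\ \ge\ 0.04\qquad\text{for all real }\omega.\tag{15}$$

By symmetry, take $\omega\in[0,\pi]$, and put $x=n\omega$. Formula (9) can be written as

$$G=-\epsilon_B+\frac{\gamma(1-Q_A)/(Q_AQ_B)+\epsilon_Bh}{1+h-1/(Q_AQ_B)}.\tag{16}$$

As analytic functions of $\zeta$, the numerator and the denominator both vanish at $\zeta=0$. They converge locally uniformly to $0$ and to $1-e^{-2\zeta}$, respectively. The same convergence holds after division by $\zeta$, and $(1-e^{-2\zeta})/\zeta$ has no zero in $|\zeta|\le3$. Hence $G\to0$ uniformly for $x\le3$, which gives (15) in that range.

For $x\ge3$, put $\tau=|e^{\mathrm i\omega}-1|$. For each class, $|q|^2=1+\mu(1+\mu)\tau^2\ge1+2\tau^2$. Thus $|Q_AQ_B|\ge1+2n\tau^2$. Since also $|1+h|\ge1$, equation (16) yields

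$$|G|\le|\epsilon_B|+\big(2\gamma+(1+\mu_0)|\epsilon_B|\tau\big)\Big(1+\frac1{2n\tau^2}\Big)=\frac{10}{(n\tau)^2}+o(1),$$

uniformly for $x\geq3$. The quantity $n\tau=2n\sin(x/2n)$ increases with $x$, and it tends to $x$ for fixed $x$. Up to $o(1)$, we obtain the following bounds.

| Range of $x$ | Upper bound on $\lvert G\rvert$ | Upper bound on $\cos x$ | Lower bound on the left side of (15) |
|---|---|---|---|
| $[3,\,4]$ | $1.112$ | $-0.65$ | $0.21$ |
| $[4,\,4.7]$ | $0.625$ | $0$ | $0.37$ |
| $[4.7,\,n\pi]$ | $0.453$ | $1$ | $0.047$ |

This proves (15).

Fix a system satisfying (15), and a trajectory $f^k=H(f^{k-1})$. Below, the constants $C_1,C_2$ depend only on this system. The numbers $W^k$ never take opposite signs, and $W^ku^k=(W^k)^2$.

Truncate $W$ to $1\le k\le T$, and set it to zero elsewhere. Because $J_0$ is stable, on this range $u$ is the output of the causal filter $G$ applied to $W$, plus a free response of $\ell^2$ norm at most $C_1|f^0|$. Parseval's identity and (15) give

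$$0.04\,\|W\|^2\ \le\ \|W\|^2-\langle W,GW\rangle-\tfrac12\sum_kW^kW^{k+n}\ \le\ C_1|f^0|\,\|W\|.$$

The second inequality uses $\|W\|^2=\langle W,u\rangle$ and $W^kW^{k+n}\ge0$. Thus $\|W\|\le25C_1|f^0|$ for every $T$. Using the stability of $J_0$ again, we get

$$V(f):=\sum_{k\ge0}|H^k(f)|^2\le C_2|f|^2.$$

Now $V(H(f))=V(f)-|f|^2\le(1-1/C_2)V(f)$. Therefore $|H^k(f)|^2\le C_2(1-1/C_2)^k|f|^2$, and (ii) follows. ■

### D. Proof of Theorem 4 (Convergence Dichotomy)

*Proof:* Proposition 3 gives the "if" parts of (a) and (b). Assume that $\mathcal C$ is neither affine nor exponential. We prove (c) with zero prices, and treat prices at the end.

*Step 1: choice of a base instance.* To each operating point, assign the number

$$\iota=c-(c')^2/c'',$$

with $\iota=-\infty$ if $c''=0$. If $\iota\equiv-\infty$ on $\mathcal C$, the model is affine. If $\iota\equiv\underline c$ is finite, then $c>\underline c$ and $(\ln(c-\underline c))''=0$, so the model is exponential. Hence $\iota$ is not constant.

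There is then a sequence of pairs of operating points with $\iota_1\ne\iota_2$ that converges to a pair with a common value $\bar c$. Indeed, if $\iota$ is nonconstant along some curve, take a point at which it is not locally constant, together with nearby points. Otherwise, two curves have different constant values of $\iota$. Both curves tend to infinity, so they take a common value, and we use a constant sequence.

As a function of $\lambda_m$, the coefficient $\theta_{m,r}$ in (5) is affine with its zero at $\iota_r$, or is constant if $\iota_r=-\infty$. Since $\iota_1\ne\iota_2$, the ratio $\theta_{m,1}/\theta_{m,2}$ is strictly monotone in $\lambda_m$. For each pair in the sequence, we can therefore choose distinct multipliers with

$$\max(\bar c_1,\bar c_2)<\lambda_A,\lambda_B<\lambda_0,\qquad\theta_{0,1}\ne\theta_{0,2},$$

and with all three tending to $\bar c$. Take $\delta=0$, and let $c_3$ be a shift of the first curve with $c_3(0)=\lambda_0$.

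By (6) and (7), $b_A\ne b_B$ and $\kappa\ne0$. Exchange the names A and B if needed, so that $\gamma=\kappa(b_A-b_B)>0$.

Along the sequence, all $\theta_{m,r}\to1$, while $a_1$ and $a_2$ have positive limits. Hence $\mu_0,\mu_A,\mu_B\to1$ and $\kappa,\epsilon_A,\epsilon_B\to0$. None of these numbers depends on the class sizes, so we may take $n_A=n_B=\lceil10/\gamma\rceil$.

Fix a member of the sequence for which the conclusions of Propositions 6(iii) and 7 hold. Call it the base instance. Let $\vartheta$ denote the vector of all loads and of the three shifts, and let $\vartheta_0$ be its base value.

*Step 2: the exact round.* Describe a policy by $\xi_0$, by $f_m=\xi_{m,1}-\xi^*_{m,1}$, and by $\varphi_m=\xi_{m,3}$, for $m\ge1$. Here $\xi^*$ is the base NE. The outcome of a round does not depend on $\xi_0$.

Let $(f,\varphi,\vartheta)$ be near $(0,0,\vartheta_0)$. By continuity, every response in the round uses RRHs 1 and 2. By the strict inequality in (3), no response of a small MVNO uses RRH 3. The round thus ends with $\varphi=0$ and with a new vector $F(f,\varphi,\vartheta)$, which is continuous in all its arguments.

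The implicit function theorem applies to the equalities in (2), because the costs have positive definite Hessians. It gives two $C^1$ maps:

- In $F_1$, MVNO 0 equalizes all three marginal costs, ignoring the sign of $\xi_{0,3}$.
- In $F_0$, it sets $\xi_{0,3}=0$ and equalizes the other two.

Let $w_1$ be the value of $\xi_{0,3}$ in the first case. If $w_1\ge0$, then $F=F_1$ by (2). If $w_1<0$, local uniqueness shows that the true response cannot use RRH 3, so $F=F_0$.

At the base point, the derivatives of $F_1$ and $F_0$ in $f$ are $J_1$ and $J_0$. Both are invertible. Fix $r_0>0$ such that all of the above holds, with invertible derivatives, for $|f|\le r_0$ and $(\varphi,\vartheta)$ near $(0,\vartheta_0)$. On this ball, *the preimage of a null set under $F(\cdot,\varphi,\vartheta)$ is null*, since this is true for each of the two branches.

*Step 3: a trapping region.* Write $F_\vartheta=F(\cdot,0,\vartheta)$. In the base instance, $w_1=\kappa u+o(|f|)$. If $F_{\vartheta_0}$ and $H$ select different branches, then $u=o(|f|)$, and so $J_1f-J_0f=gu=o(|f|)$. It follows that $F_{\vartheta_0}(f)=H(f)+o(|f|)$.

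Since $H$ is Lipschitz, $F_{\vartheta_0}^j(f)=H^j(f)+o(|f|)$ for each $j\le K$. By Proposition 7(ii), there is $r_1>0$ such that $|f|\le r_1$ implies

$$|F_{\vartheta_0}^j(f)|\le r_0/2\quad(j\le K),\qquad |F_{\vartheta_0}^K(f)|\le r_1/2.$$

By uniform continuity, the same bounds hold with $r_0$ and $r_1$ on the right for all $\vartheta$ near $\vartheta_0$. An orbit starting in $|f|\le r_1$ therefore stays in $|f|\le r_0$ forever.

Finally, choose $r_2>0$ so that, for $\vartheta$ near $\vartheta_0$, one round maps every feasible policy with $|f|,|\varphi|<r_2$ into $|f|\le r_1$.

*Step 4: an unstable NE inside the region.* Since $J_1-I$ is invertible, $F_1(\cdot,0,\vartheta)$ has a locally unique fixed point $f^*(\vartheta)$, which is continuous in $\vartheta$. For $\vartheta$ near $\vartheta_0$ we have $|f^*|<r_2$. By Proposition 7(i), the Jacobian at $f^*$ also has an eigenvalue of modulus greater than one.

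Let $\mathcal O$ be the set of $\vartheta$ in a small open neighborhood of $\vartheta_0$ for which $w_1>0$ at $f^*(\vartheta)$. This set is open. It is also nonempty: repeat the construction (3)–(4) with a small $\delta>0$, shifting $c_3$ slightly to preserve (3). For $\vartheta\in\mathcal O$, the round coincides with $F_1$ near $f^*$. So $f^*$ is the NE, and it is linearly unstable.

We now use the center-stable manifold theorem [19, Theorem III.7]. Suppose that a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small enough ball around it lie in a manifold $Z$ of lower dimension.

Fix $\vartheta\in\mathcal O$, and start from a feasible policy with $|f|,|\varphi|<r_2$. By Step 3, the orbit stays in $|f|\le r_0$. If it converges, its limit is fixed by a round and is thus the unique NE. Some iterate then lies in $Z$. By Step 2, for each $\varphi$ the initial vectors $f$ with this property form a countable union of null sets. By Fubini's theorem, almost every such initial policy gives a nonconvergent trajectory. This proves (a), and (c) for this case.

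*Step 5: prices.* It remains to treat an exponential model $\mathcal C$ in (b). The set $\{c+p:c\in\mathcal C,\ p\ge0\}$ is a congestion model that is neither affine nor exponential. Its instances with zero prices are instances over $\mathcal C$ with prices $p_r$ and all $\nu_m=1$. Applying Steps 1–4 to it completes (b) and (c). ■

### E. Proof of Theorem 8 (Instability with M/M/1 Delays)

*Proof:* For an M/M/1 RRH with spare capacity $s_r$, we have $a_r=s_r^{-2}$, $\theta_{m,r}=2\lambda_ms_r-1$ and $A_r=2\lambda_0/s_r$. The instance $\mathcal G_n$ has the form of Section V-A, with $\delta=1$ and

$$\mu_0=\tfrac{91}5,\quad\mu_A=\tfrac{31}5,\quad\mu_B=\tfrac{19}5,\qquad b_0=\tfrac23,\quad b_A=\tfrac{20}{31},\quad b_B=\tfrac{12}{19},$$

$$\kappa=\tfrac3{65},\qquad\epsilon_A=-\tfrac2{2015},\qquad\epsilon_B=-\tfrac2{1235}.$$

Note that $\mu_A+\mu_B=10$.

(i) Put $z=e^{\zeta/n}$ and $\gamma'=\gamma/(1+\epsilon_B)=8/12741$. Equation (11) holds if $10\zeta-2\pi\mathrm i=E(\zeta)$, where

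$$E=\ln\big(1+\gamma'(1-Q_A)\big)-\ln\Big(1+\frac h{1+\epsilon_B}\Big)-\big(n\ln q_A+n\ln q_B-10\zeta\big).$$

Work on the disc $|\zeta-\mathrm i\pi/5|\le10^{-3}$, where $|\zeta|<0.63$. For $|t|\le1/2$, both $|\ln(1+t)-t|$ and $|e^t-1-t|$ are at most $|t|^2$. For $n\ge10^5$, this gives

$$|n\ln q-\mu\zeta|\le(\mu+1.01\mu^2)|\zeta|^2/n$$

for each class. The third term of $E$ therefore has modulus at most $26/n$. The second has modulus at most $13/n$. Together they contribute less than $4\cdot10^{-4}$.

Next, $n\ln q_A$ is within $0.01$ of $1.24\pi\mathrm i$. Thus $\operatorname{Re}Q_A<0$ and $|Q_A|<1.1$. The first term of $E$ then has real part greater than $6\cdot10^{-4}$ and modulus less than $1.4\cdot10^{-3}$.

Hence $\operatorname{Re}E>0$ and $|E|<0.01$ on the disc. On its boundary, $|10\zeta-2\pi\mathrm i|=0.01$. Rouché's theorem gives a root in the disc, and this root has $\operatorname{Re}\zeta=\operatorname{Re}E/10>0$. Proposition 6(ii) applies.

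(ii) The Jacobian of a round is the product of the Jacobians of the single moves. A cyclic rotation of the order does not change its spectrum. We may thus put the large MVNO first, and order the other $L=2n$ MVNOs uniformly at random.

Let $\sigma_m=1$ for class A and $\sigma_m=-1$ for class B. Let $S_m=\sigma_1+\dots+\sigma_m$, so that $S_0=S_L=0$. We have $\epsilon_m=\bar\epsilon+\chi\sigma_m/\mu_m$, where

$$\bar\epsilon=(\mu_A\epsilon_A+\mu_B\epsilon_B)/10,\qquad\chi=\mu_A\mu_B\gamma/10>0.$$

Using $\Pi_m-\Pi_{m-1}=\mu_m(1-z^{-1})\Pi_{m-1}$ and summation by parts, (10) becomes

$$\Pi_L(1+\bar\epsilon+h)=1+\bar\epsilon+\chi(1-z^{-1})^2\sum_mS_m\mu_m\Pi_{m-1}.\tag{17}$$

Let $t_m=(\mu_1+\dots+\mu_m)/(10n)$. Define $B_n(t)=S_m/\sqrt{2n}$ on $(t_{m-1},t_m]$, and put

$$I_n(\zeta)=\int_0^1B_n(t)\,e^{10\zeta t}\,dt.$$

The process $S_{\lfloor2nt\rfloor}/\sqrt{2n}$ converges weakly to a standard Brownian bridge $B$ [20, Theorem 24.1]. In particular, $\max_m|S_m|\le n^{0.6}$ with probability tending to one, and we work on this event. There $t_m=m/(2n)+O(n^{-0.4})$, so $B_n$ also converges weakly to $B$.

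Put $z=e^{\zeta/n}$, with $\zeta$ bounded. For $t\in(t_{m-1},t_m]$, we have $\Pi_{m-1}=e^{10\zeta t}(1+O(1/n))$. Also $\Pi_L=e^{10\zeta}(1+O(1/n))$. Fix an integer $j\ge1$. Taking logarithms, (17) is implied by an analytic equation of the form

$$10\zeta-2\pi\mathrm ij=Cn^{-1/2}\zeta^2I_n(\zeta)+O(n^{-0.8}),\qquad C=\frac{10\sqrt2\,\chi}{1+\bar\epsilon}>0.$$

The right side is $O(n^{-0.4})$. By Rouché's theorem, there is a root $\zeta_j=\mathrm i\pi j/5+O(n^{-0.4})$. Substituting it back gives

$$10\sqrt n\,\operatorname{Re}\zeta_j=-C\Big(\frac{\pi j}5\Big)^2\int_0^1B_n(t)\cos(2\pi jt)\,dt+O(n^{-0.3}).$$

For finitely many $j$, these integrals converge jointly to

$$\int_0^1B(t)\cos(2\pi jt)\,dt=-\frac1{2\pi j}\int_0^1\sin(2\pi jt)\,dB(t).$$

The functions $\sin(2\pi jt)$ are orthogonal and have mean zero. The limits are therefore independent, centered, nondegenerate Gaussian variables. For every fixed $j_0$, the probability that one of $\zeta_1,\dots,\zeta_{j_0}$ has positive real part thus tends to $1-2^{-j_0}$. Since $j_0$ is arbitrary, (ii) follows.

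(iii) Use three groups of identical M/M/1 RRHs, of sizes $K_1,K_2,K_3$. Best responses are unique, so they preserve the policies that are uniform within each group. On these policies, group $r$ acts as one RRH with curve $c_r(X/K_r)$. If each member has spare capacity $s_r$, then

$$a_r=\frac1{K_rs_r^2},\qquad\theta_{m,r}=2\lambda_ms_r-1,\qquad A_r=\frac{2\lambda_0}{K_rs_r}.$$

It suffices to find an unstable eigenvalue of this three-RRH system. Take $n_A=10$ and $n_B=29$. For a large integer $t$, take

$$(K_1,K_2,K_3)=(1,\,t^3,\,t^4),\qquad(s_1,s_2,s_3)=\Big(t^2,\ 1,\ \frac1{3+1/t}\Big),$$

$$(\lambda_0,\lambda_A,\lambda_B)=(3+2/t,\ 3,\ 1+1/t).$$

Condition (3) holds with $\delta=K_3(\lambda_0s_3^2-s_3)>0$. By (4), loads increase with multipliers, so the order of play is by decreasing load.

As $t\to\infty$, formulas (6) and (7) give $\mu_m\sim2\lambda_mt$, $\kappa\sim t$ and $b_0\sim1/t$. For small MVNOs they give $b_m\sim(1-1/(2\lambda_m))/t$. Hence $\epsilon_A\to-1/6$ and $\epsilon_B\to-1/2$. With $z=1+x/(6t)$, twice equation (11) converges locally uniformly to

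$$(1+2x)(1+x/3)^{29}(1+x)^{10}=\tfrac53-\tfrac23(1+x)^{10}.\tag{18}$$

By Hurwitz's theorem, it is enough to find a root of (18) with $\operatorname{Re}x>0$.

Consider the rectangle $0\le\operatorname{Re}x\le0.05$, $\ 0.25\le\operatorname{Im}x\le0.33$. Write $(1+x)^{10}=\varrho e^{\mathrm i\psi}$, with $\psi=10\arg(1+x)\in[2.33,3.19]$. The right side of (18) is $Y=\frac53+\frac23\varrho e^{\mathrm i(\psi-\pi)}$, so $\arg Y\in[-0.82,0.05]$. Let

$$\Phi=\ln(1+2x)+29\ln(1+x/3)+10\ln(1+x)-\ln Y-2\pi\mathrm i.$$

We check the four edges.

- *Bottom.* Here $\operatorname{Im}\Phi\le0.5+2.42+2.5+0.82-2\pi<0$.
- *Top.* Here $\operatorname{Im}\Phi\ge0.5+3.1+3-0.05-2\pi>0$.
- *Left.* Here $\psi\ge2.44$, so $|Y|\ge\frac53+\frac12\varrho$. The left side of (18) has modulus at most $1.44\varrho$, and $\varrho\le1.68$. Hence $\operatorname{Re}\Phi<0$.
- *Right.* Here $\varrho>2$, and the left side of (18) has modulus at least $1.6\varrho>\frac53+\frac23\varrho\ge|Y|$. Hence $\operatorname{Re}\Phi>0$.

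By the Poincaré–Miranda theorem, $\Phi$ has a zero in the rectangle. This zero is not on the left edge, so its real part is positive. ■
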